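# How Many Nesterov Trajectories Can Be Eventually Locally Minimizing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morteza and Wright proved that, among the objectives $\|x\|^p/p$ with $p\ge2$, only the quartic has nonconstant Nesterov trajectories that are eventually locally minimizing. We determine how far this rigidity extends to smooth radial convex objectives. Every radial convex $C^1$ objective whose profile is smooth with positive second derivative away from the minimizer is a $C^1_{\rm loc}$ limit of smooth, strictly convex, radial objectives for which *almost every* trajectory is eventually locally minimizing. The exceptional initial radii can be confined to a closed set of Hausdorff dimension zero. We also prove a lower bound: for a smooth radial convex objective with a unique minimizer, the exceptional radii contain a Cantor set unless the objective is $c\|x\|^4$ plus a constant.

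## 1 Introduction

Nesterov's method [8] minimizes a convex function $f:\mathbb R^n\to\mathbb R$ at an accelerated rate. Its continuous-time model [10] is
$$\ddot X+\frac3t\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0. \tag{1}$$
Solutions are critical points of the action $\int t^3\big(\frac12\|\dot X\|^2-f(X)\big)dt$ [12], but they need not minimize it, even for quadratics [13]. Morteza and Wright [7] introduced the following long-time notion.

**Definition.** A trajectory is *eventually locally minimizing* if there is $T_0$ such that, on every compact interval in $(T_0,\infty)$, it is an $H^1$-local minimizer of the action with fixed endpoints.

We place a minimizer at the origin and call $x_0\ne0$ *exceptional* if its trajectory lacks this property. By [7, Theorem 5.1], the objective $\|x\|^p/p$ has no exceptional points if $p=4$, while every $x_0\neq0$ is exceptional for all other $p\ge2$. This leads to our question:

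> *How small can the exceptional set be for a smooth convex objective, other than the quartic, with a unique minimizer?*

Uniqueness matters, since a trajectory converging to an interior point of the set of minimizers has the property trivially. For radial objectives we answer the question from both sides.

* **An example (Theorem 5.1).** Every power $\|x\|^p/p$ with $p\ge2$ is a limit, in $C^m_{\rm loc}$ for all integers $m<p$, of smooth strictly convex radial objectives whose exceptional radii lie in a closed set of Hausdorff dimension zero. That set can be made null for any Hausdorff gauge chosen in advance. General radial objectives with a smooth profile of positive second derivative away from $0$ can be approximated in $C^1_{\rm loc}$.
* **A lower bound (Theorem 6.1, Corollary 6.2).** For a smooth radial convex objective with a unique minimizer, the exceptional radii contain a Cantor set unless $f=f(0)+c\|x\|^4$.

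Thus "every trajectory" characterizes the quartic among these objectives, and "almost every trajectory" does not.

As observed in [7], equation (1) is the radial form of $\Delta U+\nabla f(U)=0$ in $\mathbb R^4$. Farina [4] classified the radial solutions stable outside a compact set for scalar powers. Villegas [11] obtained sharp decay estimates for general scalar nonlinearities. Our Lemma 2.1 is a vector form of his argument, which uses a test function of Cabré and Capella [1].

The closest constructions we know are the following. Cortázar, García-Huidobro and Herreros [3] produce any finite number of ground states by changing the magnitude of the nonlinearity. Gonchenko, Turaev and Shilnikov [5] create arbitrarily degenerate homoclinic tangencies by perturbing a planar map. We also use changes of magnitude and successive perturbations. Here, however, only one increasing function of one variable may be perturbed, and it must serve almost all initial conditions simultaneously.

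Section 2 reduces the problem to a decay rate. Section 3 shows how to prescribe a shooting curve. Section 4 steers trajectories inside a flat region of the objective. Section 5 constructs the example, and Section 6 proves the lower bound. A well-posedness proof is deferred to Appendix A.

## 2 The Nesterov Flow and Fast Trajectories

Smooth means $C^\infty$. Throughout, $\min f=f(0)=0$.

### 2.1 Decay and local minimality

Put $\tau=t^2/8$ and $x(\tau)=X(t)$. Then (1) becomes
$$(\tau x)''=-2\nabla f(x). \tag{2}$$
We use the mechanical energy, the Lyapunov function of [10] centered at a minimizer $z$, and the Pohozaev quantity [9]:
$$
\begin{aligned}
\mathcal M&=\tfrac\tau4\|x'\|^2+f(x), & \mathcal M'&=-\tfrac34\|x'\|^2,\\
\mathcal E_z&=4\tau f(x)+\|(\tau x)'-z\|^2, & \mathcal E_z'&=4\big(f(x)-\langle\nabla f(x),x-z\rangle\big)\le0,\\
P&=\tau^2\langle x',(\tau x)'\rangle+4\tau^2f(x), & P'&=2\tau\big(4f(x)-\langle x,\nabla f(x)\rangle\big).
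\end{aligned}
$$
A *trajectory* is a solution with the initial conditions in (1). Monotonicity of $\mathcal E_0$ gives
$$\|x\|\le\|x_0\|,\qquad \tau\|x'\|\le2\|x_0\|,\qquad 4\tau f(x)\le\|x_0\|^2. \tag{3}$$
The integral equation $x(\tau)=x_0-2\tau\int_0^1(1-s)\nabla f(x(s\tau))\,ds$ shows that trajectories are smooth in $(\tau,x_0)$ and depend continuously on $f$ in $C^\infty_{\rm loc}$.

Call a solution *fast* if $\tau x(\tau)$ is bounded as $\tau\to\infty$. Suppose $f$ is smooth and $\nabla^2f(0)=0$. Since $f\ge0$, we have $\nabla f=O(\|x\|^3)$. For a fast solution, $y=\tau x$ therefore satisfies $y''=O(\tau^{-3})$ and $y'=O(\tau^{-2})$. Hence
$$\tau x\to\alpha,\qquad \tau^2x'\to-\alpha,\qquad P\to0$$
for some $\alpha$. If $\alpha=0$, then $\|y(\tau)\|\le C\tau^{-1}\sup_{s\ge\tau}\|y(s)\|$, which forces $x\equiv0$.

**Lemma 2.1.** *Let $f$ be smooth and convex with unique minimizer $0$. If $\nabla^2f(0)\neq0$, every $x_0\ne0$ is exceptional. If $\nabla^2f(0)=0$, a trajectory is eventually locally minimizing if and only if it is fast.*

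*Proof.* We use two facts from [7, Proposition 4.4 and Corollary 4.5]. First, eventual local minimality implies that
$$Q[h]=\int t^3\big(\|\dot h\|^2-\langle\nabla^2f(X)h,h\rangle\big)dt\ge0$$
for compactly supported variations after some time. Second, it holds whenever $t^2\nabla^2f(X(t))\to0$.

By (3), $X\to0$. If $\langle\nabla^2f(0)e,e\rangle>0$, the variation $\sin(\pi(t-t_0)/t_0)\,e$ on $[t_0,2t_0]$ makes $Q$ negative for large $t_0$.

Now let $\nabla^2f(0)=0$. A fast trajectory has $t^2\nabla^2f(X)=O(t^{-2})$, which proves one implication. For the other, differentiate (1) and integrate by parts to get
$$Q[\eta\dot X]=\int w\,(\eta_s^2-3\eta^2)\,ds,\qquad s=\log t,\quad w=t^2\|\dot X\|^2.$$
The weight $w$ is bounded by (3), so exponentially decaying $\eta$ are allowed. Take $\eta=\min\{e^{3s/2},e^{3(2s_1-s)/2}\}$, multiplied by a fixed cutoff that vanishes for early times. Since $9/4<3$, letting $s_1\to\infty$ gives $\int^\infty we^{3s}ds<\infty$.

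By Cauchy–Schwarz, $X=O(t^{-3/2})$. Hence $(\tau x)''=O(\tau^{-9/4})$. As $x\to0$, we get $(\tau x)'=O(\tau^{-5/4})$, so $x$ is fast. ∎

### 2.2 Radial objectives

For $f(x)=F(\|x\|)$, trajectories stay on lines through the origin and (2) is scalar. A *force* is a smooth odd function $g=F'$ with $g\ge0$ on $[0,\infty)$. Write $x_g(\tau;a)$ for the trajectory starting at $a$. If it is fast and $g'(0)=0$, put $\alpha_g(a)=\lim\tau x_g(\tau;a)$. For $g(u)=u^3$, the trajectories are the *bubbles* $a/(1+a^2\tau)$.

Fix $T>0$. The *state* of a solution is $(x(T),x'(T))$. The *shooting curve* $\gamma_g(a)$ is the state of $x_g(\cdot;a)$. By uniqueness for (2) and its linearization, $\gamma_g$ is an injective immersion.

Fix also a smooth even function $\chi$ that vanishes exactly on $[-\frac12,\frac12]$, is nondecreasing on $[0,\infty)$, and equals $1$ on $[1,\infty)$.

**Lemma 2.2.** *Let $g'(0)=0$. For each $A\neq0$ there is exactly one solution with $\tau x\to A$. Its state $\Phi_g(A)$ is smooth in $A$. We have $\Phi_{g_j}\to\Phi_g$ in $C^\infty_{\rm loc}(\mathbb R\setminus0)$ in each of these cases:*

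1. *$g_j\to g$ in $C^\infty_{\rm loc}$ and $g_j'(0)=0$;*
2. *$g(u)=u^3$ and $g_j(u)=\chi(ju)u^3$.*

*Proof.* Let $A>0$. Such a solution is eventually positive and decreasing. Regard $q=-1/(\tau^2x')$ as a function of the position $u$, and set $\bar q(u)=\int_0^1q(su)\,ds$. Then $1/\tau=u\bar q(u)$, and (2) is equivalent to
$$q(u)=\frac1A+2\int_0^u\frac{g(v)}{v^3}\Big(\frac{q(v)}{\bar q(v)}\Big)^3dv. \tag{4}$$
For small $r$, the right side is a contraction near the constant $1/A$ in $C[0,r]$. It depends smoothly on $A$ and on $g(v)/v^3\in L^1(0,r)$, and hence so does its fixed point. In both cases $g_j/v^3\to g/v^3$ in $L^1(0,r)$.

Ordinary smooth dependence now carries the solution from level $r$ to time $T$. In the second case this part of the solution stays away from $0$, where $g_j=g$ for large $j$. ∎

## 3 Prescribing the Shooting Curve

We show that any small deformation of a shooting curve comes from a small change of the force, up to reparametrization.

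For short times, the speed $-x'$ of a trajectory is a function $V(u,\tau)$ of position and time. Equation (2) says that $g(u)=V(u,0)$ and
$$VV_u=V_\tau+2\,\frac{V(u,\tau)-V(u,0)}{\tau}. \tag{5}$$
The force does not appear in (5). We can therefore solve (5) upward in $u$ and read off the force afterwards.

**Lemma 3.1.** *Given $\theta,\Lambda>0$, there is $\ell>0$ with the following property. If $V^0\in C^\infty[0,\theta]$, $V^0\ge2/\Lambda$ and $\|V^0\|_{C^3}\le\Lambda$, then (5) has a smooth solution $V\ge1/\Lambda$ on*
$$\Omega=\{0\le u-c\le\ell,\ \ 0\le\tau\le\theta-\Lambda(u-c)\}$$
*with $V(c,\cdot)=V^0$. It depends continuously on $V^0$ in $C^\infty$. Two smooth solutions bounded below by $1/\Lambda$, whose data agree on $[0,\theta']$, agree where $\tau\le\theta'-\Lambda(u-c)$.*

The proof is in Appendix A.

**Proposition 3.2.** *Let $g$ be a nondecreasing force, positive on a compact interval $L'\subset(0,\infty)$. Let $L\subset\operatorname{int}L'$ be a compact interval. Suppose that forces $g_j$ converge to $g$ in $C^\infty_{\rm loc}$, and that curves $\gamma_j$ converge to $\gamma_g$ in $C^\infty(L')$. Then, for large $j$, there are smooth odd functions $k_j$ supported in $\pm L'$ and smooth maps $\sigma_j:L\to L'$ such that*
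$$k_j\to0,\qquad \sigma_j\to\mathrm{id}\quad\text{in }C^\infty,\qquad\qquad \gamma_{g_j+k_j}=\gamma_j\circ\sigma_j\ \text{ on }L.$$

*Proof.* Choose $\theta<T$ so small that $x_g>0$, $x_g'<0$ and $\partial_ax_g>0$ for $\tau\le\theta$ and $a$ near $L'$. We may also arrange that the speed function $V_g$ is defined on $L'\times[0,\theta]$. Then $V_{g_j}\to V_g$ there.

By compactness, there is $\delta_0>0$ such that $\mathcal M(\theta)<F(a-\delta_0)$ for $a\in L'$. Thus
$$|x(\tau;a)|<a-\delta_0\qquad(\tau\ge\theta). \tag{6}$$
These properties persist for forces near $g$.

Choose $\Lambda$ with $V_g\ge3/\Lambda$ and $\|V_g(c,\cdot)\|_{C^3}\le\Lambda/2$ for all $c\in L'$. Take $\delta>0$ with $4\delta<\min\{\ell,\delta_0,\operatorname{dist}(L,\partial L')\}$.

Let $c_0=\min L'$. Say that $g_j$ *fits up to $b$* if $\gamma_{g_j}([c_0,b])\subset\gamma_j(L')$. Interpolating $\gamma_j$ with $\gamma_{g_j}$ on $[c_0,c_0+2\delta]$, we may assume that $g_j$ fits up to $c_0+\delta$. This does not alter $\gamma_j$ near $L$.

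Suppose that $g_j$ fits up to $c+\delta$, where $c_0\le c\le\max L$. We modify it to fit up to $c+2\delta$.

Let $\tau_c(a)$ be the time at which $x_g(\cdot;a)$ first reaches $c$. For $a\in[c+\delta/4,c+4\delta]$, flow the state $\gamma_j(a)$ backward using $g_j$. These solutions cross level $c$ transversally at times near $\tau_c(a)$. Their crossing times and speeds form the graph of a function $V_j^*$, which converges smoothly to $V_g(c,\cdot)$.

Because $g_j$ fits up to $c+\delta$, the functions $V_j^*$ and $V_{g_j}(c,\cdot)$ agree near $\tau_c(c+\delta/2)$. Join $V_{g_j}(c,\cdot)$ on the left of this time to $V_j^*$ on its right, up to $\tau_c(c+3\delta)$. Extend the result to $[0,\theta]$ so that the data $V_j^0$ obtained converge to $V_g(c,\cdot)$.

Let $V_j$ be the solution from Lemma 3.1. Then $V_j(\cdot,0)\to g$ on $[c,c+3\delta]$. By uniqueness, $V_j(u,0)=g_j(u)$ for $u$ near $c$. Replace $g_j$ by $V_j(\cdot,0)$ on $[c,c+2\delta]$, interpolate back on $[c+2\delta,c+3\delta]$, and extend oddly.

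Trajectories starting in $[c_0,c]$ are unchanged. A new trajectory starting in $(c,c+2\delta]$ solves $x'=-V_j(x,\tau)$ until it reaches $c$. Indeed, the solution of this first-order equation stays in $\Omega$, because $\Lambda V_j\ge1$, and it satisfies (2) by (5). The trajectory thus crosses level $c$ on the graph of $V_j^0$, before time $\tau_c(c+3\delta)$. By (6) and monotonicity on $[0,\theta]$, it then stays in $[-c,c]$, where the force is unchanged. Its state therefore lies on $\gamma_j$.

Finitely many such steps cover $L$. Finally, $\sigma_j=\gamma_j^{-1}\circ\gamma_{g_j+k_j}$ converges smoothly to the identity, because both curves converge to the embedding $\gamma_g$. ∎

## 4 Steering Trajectories in a Flat Region

Call a force $g$ *admissible* if, for some $\rho=\rho(g)>0$, it vanishes on $[-\rho,\rho]$ and has $g'>0$ on $(\rho,\infty)$. A solution is *parked* if, at some time, both $x$ and $(\tau x)'$ lie in $(-\rho,\rho)$. From then on,
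$$x=B+A/\tau.$$
We call $(A,B)$ its *exit data*. The parked states form an open set, on which the exit data are smooth coordinates. A parked solution is fast exactly when $B=0$.

### 4.1 Parking

The next lemma compares Lyapunov functions centered at two minimizers, a device also used in [6].

**Lemma 4.1.** *For admissible $g$, every solution converges to some $B\in[-\rho,\rho]$, and $\mathcal E_B\to0$. The limit is continuous in the state. The solution is parked if and only if $|B|<\rho$.*

*Proof.* Since $\mathcal E_{-\rho}-\mathcal E_\rho=4\rho(\tau x)'$, the function $(\tau x)'$ has a limit $B$. Hence $x\to B$, and $\tau F(x)$ converges.

Convexity gives $\mathcal E_0'\le-4\rho|g(x)|$. So $F(x)\le|x||g(x)|$ is integrable, and $\tau F(x)\to0$. This gives $|B|\le\rho$, $\mathcal E_B\to0$, and the criterion for parking.

If $\mathcal E_B<\eta^2$ at some time, the same holds for nearby solutions. Their limits are then within $\eta$ of $B$. ∎

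**Lemma 4.2.** *Let $I\subset(0,\infty)$ be a compact interval. There is an admissible force $h$, bounded with all its derivatives and with $\rho(h)$ as small as we wish, such that $x_h(\cdot;b)$ is positive, has negative derivative, and is fast for all $b$ near $I$.*

*Proof.* Take nested compact intervals $I\subset\operatorname{int}L$ and $L\subset\operatorname{int}L'$ in $(0,\infty)$. In this proof, choose $T$ so that all bubbles from $L'$ are below $\min L'$ at time $T$.

Let $h_j(u)=\chi(ju)u^3$. Apply Proposition 3.2 with $g_j=g=u^3$ and $\gamma_j(a)=\Phi_{h_j}(1/a)$. These curves converge to $\gamma_g$ by Lemma 2.2. Put $h=h_j+k_j$ for large $j$.

Until time $T$, trajectories from $L$ stay where $h=g+k_j$, and they are $C^1$-close to bubbles. Afterwards they follow positive decreasing fast solutions of $h_j$ below $\min L'$. Finally, alter $h$ above $L'$ to obtain the bounds. ∎

We always take $\rho(h)<\min I$, and write $\alpha=\alpha_h$. Choose $S$ so large that
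$$x_h(s;b)=\alpha(b)/s<\rho(h)\qquad(s\ge S,\ b\text{ near }I).$$
Since $\partial_bx_h$ is a nonzero solution of the linearized equation, $\alpha'(b)\ne0$.

**Lemma 4.3.** *Let $g$ be admissible. Let $\Gamma$ be a compact set of states whose limits satisfy $|B|\in I\subset(0,\rho]$, and take $h$ from Lemma 4.2. For small $\varepsilon>0$, the force $g+\varepsilon h$ parks every state in $\Gamma$.*

*Proof.* By compactness and symmetry, it suffices to treat states near one whose limit is $B>0$. Fix a small $\eta>0$. Constants below are independent of $\eta$ and $\varepsilon$.

Choose $T_1$ at which $\mathcal E_B<\eta^2$ and $|x-B|<\eta$. This persists for nearby states and small $\varepsilon$. Here $\mathcal E_B$ is always formed with the primitive of $g$. Put $s=\varepsilon\tau$, $s_0=\varepsilon T_1\le\eta$ and $b=(sx)_s$.

We have $d\mathcal E_B/ds\le4\|h\|_\infty\sqrt{\mathcal E_B}$. Since $sx$ is a primitive of $b$, it follows that
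$$|b-B|+|x-B|\le C(\eta+s).$$
So there are $s_*,\kappa>0$, independent of $\eta$, such that $x>0$ and $h(x)\ge\kappa$ on $[s_0,s_*]$. There $b_s\le-2\kappa$, whence
$$x\le B+\eta-\kappa(s-s_0)^2/s.$$
Thus $0<x<\rho$ on $[s_1,s_*]$, where $s_1=(2+8/\kappa)\eta$.

Let $w=x-x_h(\cdot;B)$. At $s_1$ we have $|w|+|(sw)_s|\le C\eta$. While $|x|<\rho$, we have $|(sw)_{ss}|\le C|w|$, and Gronwall's inequality preserves this bound, with a larger constant, up to $S$. The condition $|x|<\rho$ persists, because $0<x_h(s;B)\le x_h(s_*;B)<\rho$ for $s\ge s_*$. For small $\eta$, the solution is therefore parked at $s=S$. ∎

### 4.2 Prescribing the limit

**Lemma 4.4.** *Let $g$ be admissible. Let $\Gamma$ be a compact set of parked states with $B\in\operatorname{int}I$, where $I\subset(0,\rho)$ is a compact interval. Take $h,\alpha$ as above and any $\psi\in C^\infty(I)$. There is a smooth, odd, compactly supported $k$ such that, for small $\varepsilon>0$, the force*
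$$g_\varepsilon=g+\varepsilon h+\varepsilon^2k$$
*is admissible with $\rho(g_\varepsilon)=\rho(h)$, and parks the states near $\Gamma$. Their new limits $B_\varepsilon$ satisfy*
$$\frac{B_\varepsilon}{\varepsilon}\longrightarrow\frac{\psi(B)-A}{\alpha'(B)}\qquad\text{in }C^\infty\text{ near }\Gamma. \tag{7}$$

*Proof.* Write $\bar x=x_h(s;b)$ and $Y=\partial_b\bar x$. We first find $k$ with
$$-2\int_0^S sY\,k(\bar x)\,ds=\psi(b)\qquad(b\in I). \tag{8}$$
Extend $\psi$ to a slightly larger interval $[b_0,b_1]$ so that it vanishes near $b_0$, and take $k=0$ on $[0,b_0]$. Changing variables to $u=\bar x$, equation (8) becomes
$$-2\int_{b_0}^b\mathcal K(b,u)k(u)\,du=\psi(b),\qquad \mathcal K=sY/|\bar x_s|.$$
The kernel is smooth for $u\le b$, with $\mathcal K(b,b)=0$ and $\mathcal K_b(b,b)=h(b)^{-2}$. Two differentiations give an equivalent Volterra equation of the second kind. Its solution is smooth and vanishes near $b_0$. Cut it off above $I$ and extend oddly. Since $h'>0$ on its support, $g_\varepsilon$ is admissible for small $\varepsilon$.

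Choose $T_1$ by which all states near $\Gamma$ are parked by $g$. The flows of $g$ and $g_\varepsilon$ up to $T_1$ differ by $O(\varepsilon)$ in $C^\infty$. We may therefore assume that $x$ agrees with $B+A/\tau$ to first order at $T_1$.

Put $s=\varepsilon\tau$, $s_0=\varepsilon T_1$ and $\lambda=\log(1/\varepsilon)$. From now on, primes on $z$ denote $s$-derivatives. Solve forward with the rescaled force $h+\varepsilon k$. With $b=B$, the functions $w=x-\bar x$ and $z=sw$ satisfy
$$z''=-2[h(\bar x+w)-h(\bar x)]-2\varepsilon k(\bar x+w),\qquad z(s_0)=\varepsilon A+O(\varepsilon^2),\quad z'(s_0)=O(\varepsilon).$$
Since $|w(s)|\le C\varepsilon/s+\max_{[s_0,s]}|z'|$, Gronwall's inequality gives
$$z'=O(\varepsilon\lambda),\qquad w=\varepsilon A/s+O(\varepsilon\lambda)\qquad\text{on }[s_0,S]. \tag{9}$$

The same estimates hold after any number of derivatives in $(A,B)$. To see this, write the bracket as $w\int_0^1h'(\bar x+\vartheta w)\,d\vartheta$ and use induction on the order. The highest derivative has a bounded coefficient. The remaining terms are $O(\varepsilon/s+\varepsilon\lambda)$, with integral $O(\varepsilon\lambda)$.

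By (9), $x=B+A/\tau+o(1)$ for $s\le\sqrt\varepsilon$, and $x=\bar x+o(1)$ afterwards. Hence $|x|<\rho$, so $x$ really solves the equation for $g_\varepsilon$. It is parked at $s=S$.

Consider the Wronskian $\omega=(sY)z'-(sY)_sz$. It satisfies
$$\omega_s=-2sY\big[h(\bar x+w)-h(\bar x)-h'(\bar x)w\big]-2\varepsilon sYk(\bar x+w),$$
with $\omega(s_0)=-\varepsilon A+O(\varepsilon^2)$ and $\omega(S)=\alpha'(B)B_\varepsilon$. Integrating and using (8) and (9), we obtain
$$\alpha'(B)B_\varepsilon=\varepsilon(\psi(B)-A)+O(\varepsilon^2\lambda^2),$$
again with all derivatives. ∎

### 4.3 Capturing a curve

A *gauge* is a continuous strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. The *size* of a finite union of intervals $J_i$ is $\sum\varphi(|J_i|)$. A *figure* is a finite union of nondegenerate compact intervals.

**Proposition 4.5.** *Let $g$ be admissible and let $N$ be a nonempty figure. Let $\gamma$ be a smooth curve of states on $N$, such that $\gamma$ and $-\gamma$ are embeddings with disjoint images. Given $m$ and $\eta>0$, there are an admissible $\tilde g$, a curve $\tilde\gamma$, and a figure $\tilde N\subset N$ such that:*

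* *$\|\tilde g-g\|_{C^m(\mathbb R)}$, $\|\tilde\gamma-\gamma\|_{C^m(N)}$, $\rho(\tilde g)$ and the size of $N\setminus\tilde N$ are less than $\eta$;*
* *the states $\tilde\gamma(a)$, for $a\in\tilde N$, give fast solutions for $\tilde g$.*

*Proof.* We make five successive changes. Each can be arbitrarily small once the earlier ones are fixed, so the embedding hypothesis persists. To *discard* a finite set means to remove neighborhoods of it with arbitrarily small size. A change of $\gamma$ on a fixed subfigure is extended to $N$ by an extension operator continuous in $C^\infty$.

**Step 1: avoid $B=0$.** By Lemma 4.1, the zeros of $B(a)$ have a relative neighborhood that is a figure of parked states. Perturb $\gamma$ so that $B$ is a nonconstant polynomial on each component of this figure. By continuity, no zeros appear elsewhere. Discard the finitely many zeros.

**Step 2: park.** Apply Lemma 4.3. All remaining states are now parked.

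**Step 3: split into graphs.** Perturb $\gamma$ so that the new $B$ is a nonconstant polynomial on each component. Discard the zeros of $BB'$. Since the force is odd, we may replace $\gamma$ by $-\gamma$ on some components and undo this at the end. Thus $B>0$, $B'\ne0$, and $a\mapsto(A,B)$ is injective.

**Step 4: make $B$ injective.** Choose $I$ and $h$ as in Lemma 4.4. Since $\psi$ is arbitrary, the limit in (7) can be any function of the form
$$\beta(a)=-A(a)/\alpha'(B(a))+\Psi(B(a)),\qquad\Psi\text{ smooth}.$$
For large $M$, the function $\beta_0=-A/\alpha'(B)+MB$ has nonzero derivative on every component. The map $(B,\beta_0)$ is injective. By compactness, there is $d>0$ such that
$$a\neq a',\quad\beta_0(a)=\beta_0(a')\quad\Longrightarrow\quad|B(a)-B(a')|>d.$$
Divide $I$ into cells $I_1,I_2,\dots$ of length at most $d$. Discard the finitely many $a$ for which $B(a)$ is an endpoint of a cell.

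Take $R>2\max|\beta_0|$. Choose $\Psi(b)=Mb+iR$ on the part of $I_i$ still attained by $B$. Then $\beta=\beta_0+iR$ is positive, injective, and has nonzero derivative. Apply Lemma 4.4. For small $\varepsilon$, the new limit function $B$ has the same three properties.

**Step 5: make $B$ vanish.** We can now choose a smooth $\psi$ with $\psi(B(a))=A(a)$. Apply Lemma 4.4 with a new $I$ and a new $h$ satisfying $\rho(h)<\eta$. On the states with exit data $(A^*,B(a))$, the limit in (7) has a simple zero at $A^*=A(a)$.

The implicit function theorem gives functions $A_\varepsilon\to A$ in $C^\infty$ such that $B_\varepsilon$ vanishes at $(A_\varepsilon(a),B(a))$. Move $\gamma(a)$ to this state. The resulting solutions are fast. ∎

## 5 Eventual Local Minimality for Almost Every Trajectory

Let $\mathcal H^\varphi$ be the Hausdorff measure with gauge $\varphi$. If $\varphi(r)=1/\log(1/r)$ near $0$, its null sets have Hausdorff dimension zero.

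**Theorem 5.1.** *Let $f_0(x)=F_0(\|x\|)$, where $F_0\in C^1[0,\infty)\cap C^\infty(0,\infty)$, $F_0(0)=F_0'(0)=0$, and $F_0''>0$ on $(0,\infty)$. Let $\varphi$ be a gauge. There are smooth radial convex functions $f_\nu$ on $\mathbb R^n$, with $\nabla^2f_\nu\succ0$ away from $0$, and closed sets $E_\nu\subset[0,\infty)$ with $\mathcal H^\varphi(E_\nu)=0$, such that the following hold.*

*(a) If $\|x_0\|\notin E_\nu$, the Nesterov trajectory of $f_\nu$ is eventually locally minimizing. Moreover, $\|X(t)\|=O(t^{-2})$, and $f_\nu(X(t))=O(t^{-m})$ for every $m$.*

*(b) $f_\nu\to f_0$ in $C^1_{\rm loc}(\mathbb R^n)$ and in $C^\infty_{\rm loc}(\mathbb R^n\setminus0)$.*

*(c) If $f_0=\|x\|^p/p$ with $p\ge2$, the convergence holds in $C^m_{\rm loc}(\mathbb R^n)$ for every integer $m<p$. For $p=2$, the gradients $\nabla f_\nu$ have a common Lipschitz constant.*

*Proof.* Say that $g$ *captures* $K$ if its trajectories from a neighborhood of $K$ are fast.

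**One stage.** Let an admissible $g$ capture a figure $K$, possibly empty. Let $L\subset(\rho(g),\infty)$ be a compact interval containing $K$ in its interior. Given $m$ and $\eta>0$, we claim that some admissible $\tilde g$ captures a figure $\tilde K$, with $K\subset\tilde K\subset L$, and that
$$\|\tilde g-g\|_{C^m},\qquad\rho(\tilde g),\qquad\operatorname{size}(L\setminus\tilde K),\qquad\max_K|\alpha_{\tilde g}-\alpha_g|$$
are all less than $\eta$.

Take a slightly larger interval $L'\subset(\rho(g),\infty)$. By (3), we can choose $T$ so that $\mathcal M(T)<F(\min L')$ for all trajectories from $L'$.

Choose disjoint figures $K',N\subset\operatorname{int}L$ with the following properties. The figure $K'$ is a neighborhood of $K$ whose trajectories are fast. The figure $N$ is nonempty, and $L\setminus(K\cup N)$ has size less than $\eta/2$. Trajectories from $K'$ are parked, so $\alpha_g$ is smooth there.

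Apply Proposition 4.5 to $\gamma_g|_N$, with gauge $\varphi(2\,\cdot)$ and increasing accuracy. We obtain $g_j\to g$, curves $\gamma_j\to\gamma_g$ on $N$, and figures $N_j$. On $K'$, set $\gamma_j=\Phi_{g_j}\circ\alpha_g$. This also converges to $\gamma_g$, by Lemma 2.2. Extend $\gamma_j$ to $L'$, preserving convergence.

Apply Proposition 3.2 and put $\tilde g=g_j+k_j$. For large $j$ this force is admissible, since $g'>0$ on $L'$. Its trajectories from $L$ remain in $|x|<\min L'$ after time $T$, and there $\tilde g=g_j$. So the trajectory from $a$ is fast whenever $\sigma_j(a)\in K'\cup N_j$.

Discard the endpoints of $N_j$, and set $\tilde K=K\cup\sigma_j^{-1}(N_j)$. For large $j$ we have $\sigma_j(K)\subset\operatorname{int}K'$, and $\sigma_j^{-1}$ at most doubles lengths. Also $\sigma_j\to\mathrm{id}$, and $\alpha_{\tilde g}=\alpha_g\circ\sigma_j$ on $K$. The claim follows.

**Iteration.** Start from any admissible $g_1$, with $K_1=\emptyset$, and fix $m$ and $\eta>0$. At stage $j$, write $\rho_j=\rho(g_j)$ and use $L_j=[2\rho_j,\,2\rho_1+j]$. The claim gives $g_{j+1}$ capturing $K_{j+1}\supset K_j$, with
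$$\|g_{j+1}-g_j\|_{C^{m+j}}<2^{-j}\eta,\qquad\rho_{j+1}<\rho_j/2,\qquad\operatorname{size}(L_j\setminus K_{j+1})<1/j.$$
We may also require
$$g_{j+1}'>\tfrac12g_i'\ \text{ on }L_i\quad(i\le j),\qquad|\alpha_{g_{j+1}}-\alpha_{g_j}|\le2^{-j-1}|\alpha_{g_j}|\ \text{ on }K_j.$$

The limit $g$ is smooth and odd, and $\|g-g_1\|_{C^m}\le\eta$. All its derivatives vanish at $0$, and $g'>0$ elsewhere.

For $a\in K_i$, the numbers $\alpha_{g_j}(a)$ converge to some $A\neq0$. With $T=1$, Lemma 2.2 lets us pass to the limit in $\gamma_{g_j}(a)=\Phi_{g_j}(\alpha_{g_j}(a))$. We get $\gamma_g(a)=\Phi_g(A)$, so $x_g(\cdot;a)$ is fast.

The closed set $E=[0,\infty)\setminus\bigcup_j\operatorname{int}K_j$ meets each $L_i$ in a set with covers of arbitrarily small size. Hence $\mathcal H^\varphi(E)=0$.

The objective $f(x)=\int_0^{\|x\|}g$ is smooth, vanishes to infinite order at $0$, and has positive definite Hessian elsewhere. Lemma 2.1 gives (a).

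**Approximation.** To obtain $f_\nu$, take $g_1(u)=\chi(\nu u)F_0'(u)$ for $u\ge0$, with $m=\nu$ and $\eta=1/\nu$. This gives (b).

For $F_0'(u)=u^{p-1}$, the cutoff changes the $i$th derivative of the profile by $O(u^{p-i})$ on $[0,1/\nu]$, and not at all beyond. This gives the convergence in (c). For $p=2$, the functions $g'$ and $g(u)/u$, which give the Hessian eigenvalues, are uniformly bounded. ∎

**Remark (elliptic interpretation).** For the force just constructed, $U(\xi)=x_g(|\xi|^2/8;a)$ solves $\Delta U+g(U)=0$ in $\mathbb R^4$. For $a\in(0,\infty)\setminus E$, it has finite Dirichlet energy. By Hardy's inequality it is also stable outside a compact set. Almost all regular radial solutions therefore decay like the Aubin–Talenti bubbles, although $g$ is flatter than every power at $0$.

## 6 A Lower Bound on the Exceptional Set

**Theorem 6.1.** *Let $f$ be smooth and convex on $\mathbb R^n$, with unique minimizer $0$ and $f(0)=0$.*

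*(a) Suppose all derivatives of $f$ of order at most four vanish at $0$. Then every ray from $0$ contains a Cantor set of exceptional points. In particular, the exceptional set has Hausdorff dimension at least $n-1$.*

*(b) Suppose $f$ is radial, has nonzero Taylor series at $0$, and is not of the form $c\|x\|^4$. Then the exceptional radii contain an interval.*

Part (a) does not assume radial symmetry.

*Proof of (a).* Since $f\ge0$, the fifth-order terms also vanish. Thus $\nabla^2f=O(\|x\|^4)$. Fix a unit vector $e$, let $x_a$ be the trajectory from $ae$, and put
$$D(a)=\int_0^\infty\tau^2\|x_a'\|^2d\tau,\qquad S_m=\{a>0:D(a)\le m\}.$$
By Fatou's lemma, $S_m$ is closed in $(0,\infty)$.

For $a\in S_m$, Cauchy–Schwarz gives $\tau\|x_a\|^2\le m$, so $(\tau x_a)''=O(\tau^{-5/2})$. Integrating, we get
$$\|x_a\|\le C(1+\tau)^{-1},\qquad\|x_a'\|\le C(1+\tau)^{-2}, \tag{10}$$
uniformly for $a$ in bounded subsets of $S_m$. Hence $D(a)<\infty$ exactly when $x_a$ is fast.

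For a fast trajectory, pairing (2) with $\tau x$ and using $P(\infty)=0$ gives $D=8\int\tau f(x)\,d\tau$. Consequently,
$$\int_0^\infty\Big(\tfrac12\tau^2\|x'\|^2-2\tau f(x)\Big)d\tau=\tfrac14D. \tag{11}$$
Hardy's inequality $\int\|x\|^2d\tau\le4D$ and (3) also give $D\le C\int\tau\|x\|^6d\tau\le Ca^2D^2$ for $a\le1$. Thus $D(a)\to\infty$ as $a\to0$.

Take $a,a'$ in a bounded subset of $S_m$, and put $z=\tau(x_{a'}-x_a)$. Then $z$ is bounded, $z'\to0$, and $\|z''\|\le C\tau^{-5}\|z\|$ for $\tau\ge1$. For a fixed large $T$, it follows that $\sup_{\tau\ge T}\|z\|\le2\|z(T)\|$. So $x_{a'}-x_a$ satisfies (10) with constant $C|a-a'|$. The first variation of (11) vanishes at $x_a$, and therefore
$$|D(a)-D(a')|\le C|a-a'|^2. \tag{12}$$

Let $O$ be the open set of $a>0$ near which $D$ is bounded, and let $Z=(0,\infty)\setminus O$. By (12) and closedness of $S_m$, the function $D$ is constant on each component of $O$, including its endpoints in $(0,\infty)$. Hence $Z$ has no isolated points. It is nonempty because $D(a)\to\infty$ as $a\to0$.

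Suppose an open interval $J$ meets $Z$ and $J\cap Z\subset S_m$. Every component of $O$ meeting $J$ has an endpoint in $J\cap Z$. So $D\le m$ throughout $J$, contradicting $J\cap Z\ne\emptyset$.

Thus every $S_m\cap Z$ is nowhere dense in $Z$. By Baire's theorem, $Z\setminus\bigcup_mS_m$ is a dense $G_\delta$ in the perfect set $Z$, and so it contains a Cantor set. The corresponding points are exceptional by Lemma 2.1. The dimension bound follows by projecting radially onto the sphere. ∎

*Proof of (b).* The profile $F$ is even. Let $p$ be the degree of its first nonzero Taylor term, and put $\Theta(u)=4F(u)-ug(u)$, so that $P'=2\tau\Theta(x)$.

**Case $p=2$.** This is Lemma 2.1.

**Case $p\ge6$.** Here $\Theta(u)<0$ for small $u\ne0$. Trajectories starting near $0$ cannot satisfy $P(\infty)=P(0)=0$, so they are exceptional.

**Case $p=4$.** Rescale time so that $g(u)=u^3+O(u^5)$. Let $a_0\in[0,\infty)$ be maximal such that $g=u^3$ on $[0,a_0]$. Suppose, for a contradiction, that the fast radii are dense.

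Take $a_1>a_0$ close to $a_0$. Then all the rescaled forces $g^\lambda(u)=\lambda^{-3}g(\lambda u)$, for $0<\lambda\le a_1$, are as close as we wish to $u^3$ in $C^\infty[-1,1]$. They differ from $u^3$ by $O(u^5)$.

*First, all trajectories from $(0,a_1]$ are fast, positive and decreasing.* Rescale a fast one to start at $1$. On $[-1,1]$ we may assume
$$u^4/8\le F\le u^4/2,\qquad|g|\le2|u|^3,\qquad|\Theta|\le\varepsilon u^6,$$
with $\varepsilon$ small. Completing the square gives $P\ge\zeta^2/2-\zeta/4$, where $\zeta=\tau x^2$. While $|P|\le1$, we thus have $\zeta\le2$ and $|P'|\le2\varepsilon\min\{\tau,8\tau^{-2}\}$. For small $\varepsilon$ these bounds hold for all time. Since $P(\infty)=0$, we obtain $|P|\le16\varepsilon/\tau$.

Put $y=\tau x$ and $v=-\tau^2x'=y-\tau y'$. Then $\tau P=-v(y-v)+4\tau^3F(x)$, so
$$|v(y-v)|\le16\varepsilon+2y^4/\tau,\qquad|v'|\le4|y|^3/\tau^2.$$
Fix $T$ large, and then take the force close enough to $u^3$. Comparison with the bubble shows that $y(T)$ and $v(T)$ are close to $1$. While $|y|\le2$, the second inequality keeps $v$ close to $1$, and the first then keeps $y$ close to $1$.

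Undoing the scaling, every fast trajectory from $a\le a_1$ satisfies
$$\tfrac12\le a\tau\,x_g(\tau;a)\le2\qquad(a^2\tau\ge T). \tag{13}$$
This condition is closed in $a$, so by density it holds on all of $(0,a_1]$. The trajectories are positive at earlier times by comparison with the bubble. They are decreasing because $(\tau^2x')'=-2\tau g(x)$.

*Second, $\Theta=0$ on $[0,a_1]$.* Taking position as the variable in $\int P'\,d\tau=0$ gives
$$\int_0^a\frac{\Theta(u)}{u^3}\,\mathcal K(a,u)\,du=0,\qquad\mathcal K(a,u)=\frac{a^3u^3\tau}{|x'|}\bigg|_{x_g(\tau;a)=u}. \tag{14}$$
For the bubbles, $\mathcal K=a-u$. For the forces $g^\lambda$, we claim that $\mathcal K$ is close to $a-u$, together with two $a$-derivatives, uniformly for $\frac12\le a\le1$ and $0<u\le a$.

For $u$ bounded away from $0$, this is smooth dependence on the force. For small $u$, we have $\mathcal K=a^3q/\bar q^3$, where $q$ solves (4) with $A=\alpha_{g^\lambda}(a)$. By (13), $A\in[\frac12,4]$. Since $\Phi_{u^3}$ is an embedding on this interval, Lemma 2.2 shows that $\alpha_{g^\lambda}=\Phi_{g^\lambda}^{-1}\circ\gamma_{g^\lambda}$ is smoothly close to $1/a$. The claim follows from (4).

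Under rescaling, $\mathcal K_g(\lambda a,\lambda u)=\lambda\mathcal K_{g^\lambda}(a,u)$. Therefore, for $0<u\le a\le a_1$,
$$\mathcal K(a,a)=0,\qquad\mathcal K_a(a,a)\ge\tfrac12,\qquad|\mathcal K_{aa}(a,u)|\le\frac1{4a}.$$
Differentiating (14) twice gives
$$\frac{|\Theta(a)|}{a^3}\le\frac12\sup_{0<u\le a}\frac{|\Theta(u)|}{u^3}.$$
The supremum is finite, so $\Theta=0$ on $[0,a_1]$. Hence $g=u^3$ there, contradicting the choice of $a_0$. ∎

Combining the two parts with the bubble formula gives the following characterization.

**Corollary 6.2.** *Let $f$ be smooth, radial and convex, with unique minimizer $0$ and $f(0)=0$. If $f=c\|x\|^4$, there are no exceptional radii. Otherwise, the exceptional radii contain a Cantor set.*

**Remark (sharpness and scope).** By part (a), the examples in Theorem 5.1 with the logarithmic gauge have exceptional sets in $\mathbb R^n$ of dimension exactly $n-1$. By part (b), every smooth radial example other than $c\|x\|^4$ must vanish to infinite order at its minimizer. The restriction $m<p$ in Theorem 5.1(c) is therefore necessary for non-quartic radial approximations. We do not know whether general nonradial objectives admit such approximations.

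## A Additional Proofs

*Proof of Lemma 3.1.* We change the unknown so that the singular term in (5) loses no derivatives. We then use the standard iteration for quasilinear hyperbolic equations, as in [2].

**The new unknown.** Set $W=(\tau^2V)_{\tau\tau}$. Suppressing $u$, we have
$$V=\int_0^1(1-s)W(s\tau)\,ds,\qquad\tau V_\tau=\bar W-2V,\qquad\tau^2V_{\tau\tau}=W-4\bar W+6V,$$
where $\bar W=\int_0^1W(s\tau)\,ds$. With $U=1/V$, equation (5) reads
$$\tau^2V_u=U\int_0^\tau\big(W(s)-W(0)\big)\,ds.$$
Both sides vanish to second order at $\tau=0$. Differentiating twice therefore gives the equivalent equation
$$W_u=UW_\tau+\mathcal N(W), \tag{15}$$
where
$$\mathcal N(W)=\frac{2(W-W(0))\,\tau U_\tau+(\bar W-W(0))\,\tau^2U_{\tau\tau}}{\tau}.$$
Each of the two summands has the form $PQ/\tau$. Here $P$ and $Q$ are smooth functions of $(W,\bar W,V,W(0))$ that vanish at $\tau=0$.

**A product estimate.** Write $\|\cdot\|_m$ for the $C^m$ norm in $\tau$. If $P(0)=Q(0)=0$ and $m\ge1$, then
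$$\|PQ/\tau\|_m\le C_m\big(\|P\|_m\|Q\|_1+\|P\|_1\|Q\|_m\big). \tag{16}$$
Indeed, $p=P/\tau$ satisfies $|p^{(i)}|\le\|P\|_{i+1}$ and $|\tau p^{(m)}|\le C_m\|P\|_m$. Apply Leibniz's rule to $pQ$, and write the term $p^{(m)}Q$ as $(\tau p^{(m)})(Q/\tau)$. Interpolation bounds the other terms.

The averaging maps $W\mapsto\bar W$ and $W\mapsto V$ are bounded on every $C^m$. Consequently, on $C^1$-bounded sets where $V\ge1/\Lambda$, the maps $U$ and $\mathcal N$ are Lipschitz in $C^1$, and
$$\|U\|_m+\|\mathcal N(W)\|_m\le C_m(1+\|W\|_m).$$

**The iteration.** Take $\ell<\theta/(2\Lambda)$. Let $W^0=(\tau^2V^0)_{\tau\tau}$, whose $C^1$ norm is bounded in terms of $\theta$ and $\Lambda$. Starting from $W_0=W^0$, solve
$$\partial_uW_{j+1}=U_j\,\partial_\tau W_{j+1}+\mathcal N(W_j),\qquad W_{j+1}(c,\cdot)=W^0.$$
When $0<U_j\le\Lambda$, backward characteristics stay in $\Omega$ until they reach $u=c$. No boundary conditions are needed.

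Differentiating in $\tau$ and integrating along characteristics gives
$$\|W_{j+1}(u)\|_m\le\|W^0\|_m+C_m\int_c^u\big(1+\|W_j\|_m+\|W_{j+1}\|_m\big),$$
where $C_m$ depends only on $m,\theta,\Lambda$ and a bound for the $C^1$ norms.

For $m=1$, this gives a uniform bound if $\ell=\ell(\theta,\Lambda)$ is small. The $u$-derivatives are then uniformly bounded too. After decreasing $\ell$, the bound $V_j\ge1/\Lambda$ is therefore preserved. Gronwall's inequality bounds every higher norm on the same interval.

The differences $d_j=W_{j+1}-W_j$ satisfy
$$\|d_j(u)\|_1\le C\int_c^u\big(\|d_j\|_1+\|d_{j-1}\|_1\big),$$
where $C$ now uses the $C^2$ bounds. Thus $W_j$ converges in $C^1$, and by interpolation in every $C^m$, to a solution of (15). The equation gives smoothness in $u$.

The same difference estimate on the smaller trapezoid $\tau\le\theta'-\Lambda(u-c)$ proves the uniqueness statement. It also gives continuous dependence in $C^1$. The higher bounds and interpolation upgrade this to $C^\infty$. ∎
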